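# A Short Privacy Proof for Approximate Minima Perturbation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximate Minima Perturbation (AMP) trains a convex model by approximately minimizing a randomly perturbed objective and adding noise to the result. The main theorem of Iyengar et al. asserts that AMP is $(\epsilon,\delta)$-differentially private for every smooth, Lipschitz, convex loss. Its proof has a known gap, and the existing repair is restricted to generalized linear models.**

We give a short, self-contained proof for all losses and optimizers in the original statement. The statement cannot be proved verbatim, because it is false for some privacy budgets, as we show by counterexample. We prove it for the unmodified algorithm whenever the internal budget shares satisfy $3\epsilon_2\le2\epsilon_3$ and $\epsilon\le2(1+\sqrt{2\log(1/\delta)})$. Both conditions have the best possible constants. The same proof covers every budget once the noise scales are corrected.

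## I. Introduction

Objective perturbation [2], [3] protects training data by adding a random linear term to a regularized loss and releasing the minimizer. Since numerical solvers stop short of the minimizer, Iyengar, Near, Song, Thakkar, Thakurta, and Wang [1] introduced AMP. It accepts any point with a small gradient, and hides the remaining error with a second noise vector. This note concerns their privacy guarantee [1, Theorem 1].

### A. The Published Guarantee and its Status

The proof in [1] bounds a ratio of Gaussian densities, a ratio of determinants, and the leakage of the optimization error. Each step has a defect.

- Lemma IV.1 of [1] treats the difference of two loss gradients as a fixed shift of the noise. The difference is evaluated at the minimizer, so it depends on that noise. This issue was identified in [4], [5].
- Lemma IV.2 derives the requirement $\Lambda\ge r\beta/(1-e^{-(\epsilon_1-\epsilon_3)})$ on the regularization, but adopts the smaller value $r\beta/(\epsilon_1-\epsilon_3)$.
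- Lemma IV.3 takes the radius of a ball of possible errors as the sensitivity, where the diameter is needed.

The Gaussian noise calibration also fails for large $\epsilon$. This failure and the third defect make the theorem false as printed. We show that the first two defects require no change to the algorithm.

### B. Our Approach: One Moment Bound

Let $P$ and $Q$ be the densities of the exact minimizer on neighboring datasets. We bound $P^{1+\lambda}Q^{-\lambda}$ pointwise by a constant times an explicit probability density, and integrate. This simplifies the analysis in two ways.

**The dependence between the noise and the minimizer needs no analysis:** All estimates are deterministic inequalities at a fixed model. We never study the distribution of the privacy loss.

**No privacy theorem is invoked:** The second noise vector contributes one more factor to the same integral. We need neither a Gaussian mechanism lemma nor a composition theorem.

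### C. Main Contributions

- We give an elementary privacy proof for AMP that covers every Hessian rank and every optimizer, with the regularization of [1] (Section IV).
- We show that our two conditions on the published budget cannot be dropped (Section V).

## II. Related Work

Objective perturbation and the density formula for its output are due to Chaudhuri et al. [2]. The Gaussian version appears in [3]. From [1] we take the device of revealing the exact minimizer together with the output.

The closest work is that of Redberg, Koskela, and Wang [4]. For generalized linear models (GLMs), under addition or removal of a record, they bound the privacy loss using a shifted half-normal variable. They then compose with the Gaussian mechanism, and their bound for AMP already uses the diameter of the error ball. They point out that a dimension dependence arises without the GLM assumption. In our bound, the dimension enters only through the rank parameter in the regularization of [1]. More recent analyses treat gradient descent on perturbed GLM objectives [6] and random quadratic perturbations [7]. We know of no earlier valid proof for general losses with the calibration of [1].

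Deriving privacy from a moment of the likelihood ratio is standard [8], [9], [10]. Integrating a nonlinearly shifted Gaussian density against its Jacobian is the finite-dimensional form of Ramer's formula [11]. Lemma III.1 is a convex relative of the cylinder theorem of Hartman and Nirenberg [12], and we claim no novelty for it. The failure of classical Gaussian calibrations at large $\epsilon$ is also known [13], [14]. The new ingredient here is the comparison map $T$ in Lemma IV.1.

## III. Preliminaries

Two datasets of size $n$ are *neighbors* if they differ in one record. An algorithm $M$ is $(\epsilon,\delta)$-*differentially private* (DP) if
$$\Pr(M(D)\in S)\le e^\epsilon\Pr(M(D')\in S)+\delta$$
for all neighbors $D,D'$ and all measurable $S$. We take $0<\delta<1$.

We write $\|\cdot\|$ for the Euclidean norm, $\nabla F$ for the Jacobian of a map $F$, and $\preceq$ for the semidefinite order. Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$. Completing the square gives, for $\lambda>0$,
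$$\varphi(x)^{1+\lambda}\varphi(y)^{-\lambda}=\varphi\big(x+\lambda(x-y)\big)\,e^{\lambda(1+\lambda)\|x-y\|^2/2}.\tag{1}$$

The following lemma turns a bound on the Hessian rank into a fixed subspace. It is immediate for a GLM, where the feature vector spans the subspace, and when $k=p$.

**Lemma III.1.** *Let $w:\mathbb R^p\to\mathbb R$ be convex and $C^2$, with $\operatorname{rank}\nabla^2w\le k$ everywhere. Then one subspace of dimension at most $k$ contains the range of $\nabla^2w(\theta)$ for all $\theta$.*

*Proof.* Let $W$ be the span of all differences $\nabla w(\theta)-\nabla w(\theta')$. It contains the range of every Hessian. Choose finitely many gradients $v_j$ of $w$ whose differences span $W$, and let $\bar v$ be their mean. The vectors $v_j-\bar v$ span $W$ and sum to zero. Hence $\max_j\langle v_j-\bar v,\theta\rangle\ge2\eta\|\theta\|$ on $W$ for some $\eta>0$.

By convexity, $w(\theta)\ge\max_j\langle v_j,\theta\rangle-C$ for a constant $C$. Therefore
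$$w(\theta)-\langle\bar v,\theta\rangle-\eta\sqrt{1+\|\theta\|^2}$$
tends to infinity on $W$, and attains a minimum over $W$. The Hessian of $\sqrt{1+\|\theta\|^2}$ is positive definite, so at that minimum $\nabla^2w$ is positive definite on $W$. Thus $\dim W\le k$. □

## IV. Privacy of Approximate Minima Perturbation

**Algorithmic description:** As in [1], each loss $\ell(\cdot\,;d)$ is convex and $C^2$ on $\mathbb R^p$, with
$$\|\nabla\ell\|\le L,\qquad\nabla^2\ell\preceq\beta I,\qquad\operatorname{rank}\nabla^2\ell\le k.$$
The choice $k=p$ is always allowed. Let $r=\min\{p,2k\}$. If $r=0$, the loss is affine and we take $\beta=0$. We abbreviate $t=\sqrt{2\log(1/\delta)}$ and $t_j=\sqrt{2\log(1/\delta_j)}$.

> **Algorithm 1: AMP, as published in [1]**
>
> **Input:** dataset $D=\{d_1,\dots,d_n\}$, budget $(\epsilon,\delta)$, tolerance $\gamma$.
>
> 1. Fix positive $\epsilon_1,\epsilon_2,\epsilon_3,\delta_1,\delta_2$ with $\epsilon_1+\epsilon_2=\epsilon$, $\delta_1+\delta_2=\delta$, and $0<\epsilon_1-\epsilon_3<1$.
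> 2. Fix a positive $\Lambda\ge r\beta/(\epsilon_1-\epsilon_3)$.
> 3. Draw independent $b_j\sim\mathcal N(0,\sigma_j^2I)$, with $\sigma_1=\frac{2L}{n}\cdot\frac{1+t_1}{\epsilon_3}$ and $\sigma_2=\frac{n\gamma}{\Lambda}\cdot\frac{1+t_2}{\epsilon_2}$.
> 4. Form $\mathcal L_{priv}(\theta)=\frac1n\sum_i\ell(\theta;d_i)+\frac{\Lambda}{2n}\|\theta\|^2+\langle b_1,\theta\rangle$.
> 5. Find $\theta_{approx}$ with $\|\nabla\mathcal L_{priv}(\theta_{approx})\|\le\gamma$.
> 6. Release $\theta_{out}=\theta_{approx}+b_2$.

The optimizer in Step 5 may be any measurable function of $D$, $b_1$, and its own independent coins.

**Privacy guarantee:** Define
$$\kappa=\frac\beta\Lambda,\qquad\mu_1=\frac{2L}{n\sigma_1},\qquad\mu_2=\frac{2n\gamma}{\Lambda\sigma_2},\qquad\mu=\sqrt{\mu_1^2+\mu_2^2},$$
with $\mu_2=0$ in the exact case $\gamma=\sigma_2=0$. Steps 1 and 2 give $r\kappa\le\epsilon_1-\epsilon_3$ and $\kappa<1$.

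**Theorem 1** (Privacy guarantee)**.** *With arbitrary noise scales in Step 3, Algorithm 1 is $(\epsilon^*,\delta)$-DP for*
$$\epsilon^*=r\kappa+\mu t+\mu^2/2.$$
*In particular, it is $(\epsilon,\delta)$-DP in each of the following cases.*

*(a) The noise scales are as published, $3\epsilon_2\le2\epsilon_3$, and $\epsilon\le2(1+t)$.*

*(b) The budget is arbitrary, $\omega\ge1$ is chosen so that $\epsilon\le2\omega(\omega+t)$, and*
$$\sigma_1=\frac{2L}{n}\cdot\frac{\omega+t_1}{\epsilon_3},\qquad\sigma_2=\frac{2n\gamma}{\Lambda}\cdot\frac{\omega+t_2}{\epsilon_2}.$$

When $\epsilon\le2(1+t)$, part (b) allows $\omega=1$, so its only change is to double $\sigma_2$.

*Proof Idea.* Let $f$ and $g$ be the scaled loss gradients of the two differing records. Identity (1) produces a Gaussian density shifted by $\lambda(f-g)$. We would like to integrate it by a change of variables, but the term $-\lambda g$ can destroy injectivity. The parallelogram law supplies a spare Gaussian factor in $f+g$. We use it to add a multiple of $f+g$ to the shift, which restores injectivity because both losses are convex. □

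*Proof.* Fix neighbors $D,D'$, where $d\in D$ is replaced by $d'$. Let
$$F(\theta)=\frac1{n\sigma_1}\Big(\sum_i\nabla\ell(\theta;d_i)+\Lambda\theta\Big),$$
and define $G$ likewise from $D'$. As gradients of strongly convex $C^2$ functions, both are diffeomorphisms of $\mathbb R^p$. On input $D$, the exact minimizer $\theta_{min}$ of $\mathcal L_{priv}$ satisfies $F(\theta_{min})=-b_1/\sigma_1$. Its densities under $D$ and $D'$ are therefore
$$P=\varphi(F)\det\nabla F,\qquad Q=\varphi(G)\det\nabla G.$$

**Lemma IV.1.** *For every $\lambda>0$,*
$$\int P^{1+\lambda}Q^{-\lambda}\le\exp\big(\lambda r\kappa+\lambda(1+\lambda)\mu_1^2/2\big).$$

*Proof.* Let $f=\nabla\ell(\cdot\,;d)/(n\sigma_1)$ and $g=\nabla\ell(\cdot\,;d')/(n\sigma_1)$. Then $F-G=f-g$ and $\|f\|,\|g\|\le\mu_1/2$. By Lemma III.1, a fixed $r$-dimensional subspace contains the ranges of $\nabla f$ and $\nabla g$. Let $\Pi$ be the orthogonal projection onto it. Put $c=\lambda\kappa$ and $\tau=c/(1+c)$, and define
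$$E=F+\lambda(f-g),\qquad B=\lambda\Pi(f+g),\qquad T=E+\tau B.$$
Let $\psi$ be the density of $\mathcal N(0,I+\tau^2\Pi)$. We compare $P^{1+\lambda}Q^{-\lambda}$ with $\psi(T)\det\nabla T$.

*Gaussian factors.* The parallelogram law gives $\|f-g\|^2\le\mu_1^2-\|f+g\|^2$. Since $\lambda(1+\lambda)\|f+g\|^2\ge\|B\|^2$, identity (1) yields
$$\varphi(F)^{1+\lambda}\varphi(G)^{-\lambda}\le e^{\lambda(1+\lambda)\mu_1^2/2}\,\varphi(E)\,e^{-\|B\|^2/2}.$$
By the Cauchy–Schwarz inequality,
$$\big\langle T,(I+\tau^2\Pi)^{-1}T\big\rangle=\|E-\Pi E\|^2+\frac{\|\Pi E+\tau B\|^2}{1+\tau^2}\le\|E\|^2+\|B\|^2.$$
As $\det(I+\tau^2\Pi)=(1+\tau^2)^r$, we obtain
$$\varphi(F)^{1+\lambda}\varphi(G)^{-\lambda}\le e^{\lambda(1+\lambda)\mu_1^2/2}\,(1+\tau^2)^{r/2}\,\psi(T).\tag{2}$$

*Determinants.* We have $\nabla F,\nabla G\succeq\frac{\Lambda}{n\sigma_1}I$ and $0\preceq\nabla f,\nabla g\preceq\frac{\beta}{n\sigma_1}I$. Hence $\nabla G\preceq(1+\kappa)\nabla F$ and $\nabla F\preceq(1+\kappa)\nabla G$. Since $\nabla B=\lambda(\nabla f+\nabla g)$,
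$$\begin{aligned}\nabla T&=\nabla F+(1-\tau)\lambda(\nabla f-\nabla g)+2\tau\lambda\nabla f\\&\succeq\nabla F+\frac{\lambda}{1+c}(\nabla F-\nabla G)\;\succeq\;\frac{\nabla F}{1+c}\;\succ\;0.\end{aligned}\tag{3}$$

Let $x_1,\dots,x_p$ be the eigenvalues of $(\nabla F)^{-1/2}\nabla G\,(\nabla F)^{-1/2}$. They lie in $[\frac1{1+\kappa},1+\kappa]$. At least $p-r$ of them equal $1$, because $\nabla F-\nabla G$ has rank at most $r$. The first inequality in (3) gives
$$\frac{\det\nabla T\,(\det\nabla G)^\lambda}{(\det\nabla F)^{1+\lambda}}\ge\prod_{i=1}^ph(x_i),\qquad h(x)=x^\lambda\Big(1+\frac{\lambda(1-x)}{1+c}\Big).$$
On this interval $h$ is positive and log-concave, so it is smallest at an endpoint. Using $1\le(1+\kappa)^\lambda\le e^c$ and $\kappa\le1$,
$$h(1+\kappa)\ge e^{-c}\,\frac{e^c}{1+c},\qquad h\Big(\frac1{1+\kappa}\Big)\ge e^{-c}\,\frac{1+3c/2}{1+c}.$$
Both numerators are at least $\sqrt{1+2c+2c^2}=(1+c)\sqrt{1+\tau^2}$, as squaring shows. Thus every $h(x_i)\ge e^{-c}\sqrt{1+\tau^2}$. Since $h(1)=1$,
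$$(\det\nabla F)^{1+\lambda}(\det\nabla G)^{-\lambda}\le e^{rc}\,(1+\tau^2)^{-r/2}\det\nabla T.\tag{4}$$

Multiplying (2) and (4) gives
$$P^{1+\lambda}Q^{-\lambda}\le e^{\lambda r\kappa+\lambda(1+\lambda)\mu_1^2/2}\;\psi(T)\det\nabla T.$$
By (3), the $C^1$ map $T$ has a positive definite Jacobian on $\mathbb R^p$, so it is injective. Hence $\int\psi(T)\det\nabla T=\int_{T(\mathbb R^p)}\psi\le1$. □

We now include the output noise. We may fix the optimizer's coins, since the DP inequality survives averaging over them. Given the dataset, $\theta_{min}$ determines $b_1$. So $\theta_{approx}$ equals $m(\theta_{min})$ under $D$ and $m'(\theta_{min})$ under $D'$, for some measurable maps $m,m'$. As $\mathcal L_{priv}$ is $\frac\Lambda n$-strongly convex, both $m(\theta)$ and $m'(\theta)$ lie within $n\gamma/\Lambda$ of $\theta$. Therefore $\|m(\theta)-m'(\theta)\|\le\sigma_2\mu_2$.

Under the two datasets, the pair $(\theta_{min},\theta_{out}/\sigma_2)$ has densities
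$$\tilde P(\theta,y)=P(\theta)\,\varphi\big(y-m(\theta)/\sigma_2\big),\qquad\tilde Q(\theta,y)=Q(\theta)\,\varphi\big(y-m'(\theta)/\sigma_2\big).$$
(In the exact case, take $\tilde P=P$ and $\tilde Q=Q$.) Integrating over $y$ by (1), and then over $\theta$ by Lemma IV.1,
$$\int\tilde P^{1+\lambda}\tilde Q^{-\lambda}\le\exp\big(\lambda r\kappa+\lambda(1+\lambda)\mu^2/2\big).\tag{5}$$

At every point,
$$\tilde P\le e^{\epsilon^*}\tilde Q+e^{-\lambda\epsilon^*}\tilde P^{1+\lambda}\tilde Q^{-\lambda},$$
because the last term exceeds $\tilde P$ wherever $\tilde P>e^{\epsilon^*}\tilde Q$. Integrate this over the event $\{\theta_{out}\in S\}$, with $\lambda=t/\mu$. By (5), the last term contributes at most
$$e^{\lambda^2\mu^2/2-\lambda\mu t}=e^{-t^2/2}=\delta.$$
This proves $(\epsilon^*,\delta)$-DP.

It remains to substitute the noise scales. Put $\omega=1$ in case (a). As $t_j\ge t$, the product $\mu(\omega+t)$ is at most $\sqrt{\epsilon_3^2+4\epsilon_2^2}$ in case (a), and at most $\sqrt{\epsilon_3^2+\epsilon_2^2}$ in case (b). Both are at most $\epsilon_2+\epsilon_3$, the former because $3\epsilon_2\le2\epsilon_3$. It follows that $\mu\le\epsilon/(\omega+t)\le2\omega$, and so
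$$\epsilon^*\le r\kappa+\mu(t+\omega)\le(\epsilon_1-\epsilon_3)+(\epsilon_2+\epsilon_3)=\epsilon.\qquad\square$$

**Remark:** Part (a) covers every budget used for the hyperparameter-free variant in [1]. There, $\epsilon_2=0.01\epsilon$, $\epsilon_3\ge0.887\epsilon_1$, $\epsilon\le10$, and $\delta=1/n^2$, which gives $t\ge4$ for $n\ge55$.

## V. Limits of the Published Calibration

This section answers two questions about the conditions in Theorem 1(a). It is not needed for the privacy proof.

### A. Can Either Condition Be Dropped?

No. With the published noise scales, $\mu_1=\epsilon_3/(1+t_1)$, and $\mu_2=2\epsilon_2/(1+t_2)$ for every $\gamma>0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2** (Necessary condition)**.** *Fix a budget as in Step 1. If the published algorithm is $(\epsilon,\delta)$-DP for all admissible losses, tolerances, and optimizers, then for every $\eta>0$,*
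$$\delta\ge(1-e^{-\eta\mu})\,\Phi\Big(\frac\mu2-\frac\epsilon\mu-\eta\Big).\tag{6}$$

*Proof.* Take $n=p=1$ and $\ell(\theta;d)=d(\theta+1)$ for $d\in\{-1,1\}$. The bounds $L=\beta=k=1$ are valid. Let the optimizer return the point where $\nabla\mathcal L_{priv}=-d\gamma$. This requires only access to the perturbed objective, since $\mathcal L_{priv}(0)=d$. Then
$$\Lambda\theta_{out}=-d(1+\gamma)-b_1+\Lambda b_2\sim\mathcal N\Big(-d(1+\gamma),\ \frac4{\mu_1^2}+\frac{4\gamma^2}{\mu_2^2}\Big).$$
For $\gamma=\mu_2^2/\mu_1^2$, the two means are exactly $\mu$ standard deviations apart. A common affine map thus sends the two output laws to $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$.

On $S=[\epsilon/\mu+\mu/2+\eta,\infty)$, their density ratio is at least $e^{\epsilon+\eta\mu}$. The first law gives $S$ probability $\Phi(\mu/2-\epsilon/\mu-\eta)$. The DP inequality for $S$ now implies (6). □

Take $\delta_1=\delta_2=e^{-49/2}$, so that $t_1=t_2=7$ and $\delta<10^{-10}$. Each budget below violates exactly one condition of Theorem 1(a).

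| $(\epsilon_1,\epsilon_2,\epsilon_3)$ | $\epsilon$ | Lower bound on $\mu$ | Condition violated |
|---|---|---|---|
| $(0.1,\ 0.9,\ 0.05)$ | $1$ | $0.225$ | $3\epsilon_2\le2\epsilon_3$ |
| $(64.5,\ 0.5,\ 64)$ | $65$ | $8$ | $\epsilon\le2(1+t)$ |

In both rows, the right side of (6) with $\eta=1$ is at least $0.2\,\Phi(-5.4)>10^{-9}>\delta$. Hence **Theorem 1 of [1] is false as printed.** In the second row $\mu_1=8$, so that example also works with $\gamma=0$ and an exact optimizer.

### B. Can the Constants Be Improved?

Not uniformly in $\delta$. Let $\delta_1=\delta_2=\delta/2\to0$, so that $t_1=t_2=t+o(1)$.

**The ratio $2/3$:** Fix $\epsilon_2,\epsilon_3$ with $3\epsilon_2>2\epsilon_3$. Choose $\epsilon_1-\epsilon_3$ small enough that $\rho=\epsilon/\sqrt{\epsilon_3^2+4\epsilon_2^2}<1$. Then $\mu=\Theta(1/t)$ and $\epsilon/\mu=\rho(1+t_1)$. With $\eta=1$, the right side of (6) is $e^{-\rho^2t^2/2-O(t)}$, which eventually exceeds $\delta=e^{-t^2/2}$.

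**The factor $2$:** Let $\epsilon=C(1+t)$ for a fixed $C>2$, and let $\epsilon-\epsilon_3\to0$. Then $\mu\to C$ and $\epsilon/\mu=1+t+o(1)$. With $\eta=(C-2)/4$, the argument of $\Phi$ in (6) is $-t+\eta+o(1)$. The right side is then $e^{-t^2/2+\eta t+o(t)}$, which again eventually exceeds $\delta$.

## VI. Conclusion

The privacy of AMP follows from one pointwise comparison of densities, for the whole class of losses considered in [1]. The published algorithm needs no change under two conditions on its budget, neither of which can be removed. Theorem 1(b) gives valid noise scales for all other budgets.
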